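# Constructing log-optimal anytime-valid E-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find an anytime-valid E-value with the largest expected logarithm at a randomised stopping time. Koolen and Grünwald identified the optimal value, for finite alphabets and horizons, with a reverse information projection of exponential size. We give a constructive and quantitative form of their theorem, which also allows general outcomes and unbounded horizons. An explicit iteration produces an E-value together with a mixture of stopped nulls that certifies its optimality to within $\varepsilon$. We further show that restricting the E-value to a sufficient statistic costs at most one nat, and that this constant is sharp. For i.i.d. nulls on a fixed alphabet and exchangeable alternatives, the two results combine into a polynomial-time approximation scheme.

**Keywords:** Anytime-valid E-value, Reverse information projection, Duality, Sufficient statistic, Approximation scheme

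## 1. Introduction

An optimality criterion for statistical evidence is useful to the extent that its optimiser can be found. This paper constructs near-optimisers, with certificates, for the sequential log-optimality criterion of Koolen and Grünwald [7].

Their main result [7, Theorem 5] concerns a finite alphabet and a finite horizon $T$. It equates the best expected log-evidence with the least Kullback-Leibler divergence from the stopped alternative to a mixture of stopped nulls. Their most compact program for this quantity has exponentially many variables in $T$. They also found that the optimiser depends on the order of the data even in exchangeable problems. They asked whether the computation can be accelerated, and whether sufficient statistics retain any role.

The equality of values has since become well understood. Extending Grünwald et al. [5], Larsson et al. [9] prove a batch duality without assumptions, in which mixtures are replaced by an abstract effective null. Ram et al. [12] treat composite alternatives. These theorems apply to stopped sequences, but do not say how to compute an optimiser. Corenflos [2] uses the easy half of the duality to bound the price of anytime validity. Lardy et al. [8] analyse a greedy approximation of the batch projection, each step of which would here be an optimisation over all stopping times. To our knowledge, no general method with subexponential cost in $T$ was available.

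We contribute three results.

- **A constructive equivalence** (Theorem 3). For a null covered by $k$ distributions, we build a primal and a dual solution whose values differ by at most $\varepsilon$ plus the covering error. The construction nests only $\log^*\min\{k,T\}+O(\varepsilon^{-2})$ conditional expectations.
- **The exact price of sufficiency** (Theorem 5). The supremum in the equivalence drops by at most $1$ when restricted to functions of a sufficient statistic. No smaller constant works, even for i.i.d. nulls.
- **Polynomial time** (Theorem 6). For each fixed $\varepsilon$, the pair can be evaluated in polynomial time if there is a sufficient statistic with polynomially many values. Without one, the exponent gains a $\log^*$ term.

Section 2 fixes the problem and Section 3 states the results. Section 4 contains applications and two lower bounds, and Section 5 lists what remains open. The longer proofs are in the appendices.

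## 2. Setup and problem motivation

### 2.1. Preliminaries

Let $\mathcal X$ be a measurable space and let $T\in\{1,2,\dots,\infty\}$. Distributions on sequences are given by conditional densities with respect to a common $\sigma$-finite measure, and $P(x)$ is the density of the prefix $x$. A *process* is a measurable function $E$ of finite sequences of length at most $T$. We write $E_t=E(X^t)$.

A *randomised stopping time* is a process $\tau$ of conditional stopping probabilities, with $\tau_T=1$ if $T<\infty$. Its *weights* are $a_t=\tau_t\prod_{u<t}(1-\tau_u)$, and $P^\tau(x)=P(x)a(x)$. When $T=\infty$, the mass of $P^\tau$ may be below one. Every non-negative process whose sum along each path is at most one is dominated by such weights.

A process $E$ with values in $[0,\infty]$ is an *anytime-valid E-value* for the null $\mathcal H$, or *valid* for short, if $\mathbb E_P\sum_ta_tE_t\le1$ for all $P\in\mathcal H$ and all weights $a$. Here $0\cdot\infty=0$. We write $\mathcal E_{\mathcal H}$ for the valid processes, and $\mathcal B$ for the mixtures of stopped nulls $P^\tau$.

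The alternative is a distribution $Q$ with a randomised stopping time $\sigma$, whose weights $s_t$ sum to one $Q$-almost surely. From now on, $\mathbb E$ and all supermartingales refer to $Q$, and $\mathbb E[U_\sigma]=\mathbb E\sum_ts_tU_t$. We specify processes only where $Q(x)>0$. Elsewhere, E-values are zero and stopping times stop. With $L^P=P/Q$, validity then reads
$$\mathbb E\sum_ta_tL^P_tE_t\le1 .$$

### 2.2. Certified near-optimality

For finite $\mathcal X$ and $T$, Koolen and Grünwald show that
$$\sup_{E\in\mathcal E_{\mathcal H}}\mathbb E[\ln E_\sigma]=\inf_{\bar P\in\mathcal B}\mathrm{KL}(Q^\sigma\|\bar P).\tag{1}$$
The inequality $\le$ always holds, by Jensen's inequality applied to $E\bar P/Q^\sigma$. We call it *weak duality*, and it is the only part of (1) that we use. It makes each $\bar P$ a certificate, which suggests the following task.

**Problem 1** (Certified pair). Given $\varepsilon>0$, construct $E\in\mathcal E_{\mathcal H}$ and $\bar P\in\mathcal B$ with $\mathrm{KL}(Q^\sigma\|\bar P)\le\mathbb E[\ln E_\sigma]+\varepsilon$.

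An infinite null will be presented to us through a finite subset.

**Definition 2** (Cover). A *$\delta$-cover of size $k$* consists of $P_1,\dots,P_k\in\mathcal H$ and a finite process $c\ge1$ with $\mathbb E[\ln c_\sigma]\le\delta$, such that every $P\in\mathcal H$ satisfies $P\le c\sum_i\alpha_iP_i$ for some probability vector $\alpha$.

A finite null is a $0$-cover of itself. In the setting of (1), every null has a $\delta$-cover for every $\delta>0$ (Proposition 7). We abbreviate $L_i=L^{P_i}$.

## 3. Equivalence results

### 3.1. A constructive equivalence

Fix a cover and a strictly positive prior $w$ on $\{1,\dots,k\}$, and put $v_i=w_iL_i$. A *portfolio* is a vector $z=(z_1,\dots,z_k)$ of supermartingales, bounded below by a positive constant, with $\sum_iz_{i,0}\le1$. We set
$$e_t(z)=\min_i\frac{z_{i,t}}{v_{i,t}},\qquad F(z)=\mathbb E[\ln e_\sigma(z)].$$
If $z_{i,0}\le w_i$ for all $i$, then $e(z)$ is valid for $P_1,\dots,P_k$, as in the representation of Ramdas et al. [13]. A portfolio meets only the sum of these $k$ constraints. We restore the individual ones at the end.

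*Sweeps.* A sweep with step $\lambda>0$ turns a portfolio $z$ into a portfolio $z'$. Start from $Y_{i,-1}=1$. At time $t$, choose the level $h_t$ so that
$$b_{i,t}=\frac1\lambda\bigl(v_{i,t}h_t-z_{i,t}Y_{i,t-1}\bigr)^+\quad\text{satisfies}\quad\sum_ib_{i,t}=s_t.\tag{2}$$
If $s_t=0$ or all $v_{i,t}$ vanish, take $h_t=0$ and $b_{i,t}=0$. Then put
$$Y_{i,t}=Y_{i,t-1}+\frac{\lambda b_{i,t}}{z_{i,t}},\qquad J_{i,t}=\mathbb E\Bigl[\sum_{u>t}b_{i,u}\Bigm|X^t\Bigr],\qquad z'_i=\frac{z_iY_i+\lambda J_i}{1+\lambda}.\tag{3}$$
So the stopping weight $s_t$ is spent on the hypotheses that currently hold the evidence down, and $J_i$ sets aside what hypothesis $i$ will receive later. Only $J$ involves looking ahead.

*Epochs.* An epoch with parameters $(N,\lambda)$ performs $N$ sweeps $z^0\to z^1\to\dots\to z^N$. Let $\bar z,\bar b,\bar J$ be the averages of the processes $z^n,b^n,J^n$ over $n=1,\dots,N$. The epoch returns the portfolio $\bar z$ and the mixture
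$$\sum_iw_iP_i^{\tau_i},\qquad\tau_i=\frac{\bar b_i}{\bar b_i+\bar J_i}\quad(\text{with }0/0=1).\tag{4}$$

*Runs.* Let $\Lambda$ be any upper bound on $\min\{\ln k,\ \mathbb E[\ln(1/s_\sigma)]\}$. Let $\log^*\Lambda$ be the number of applications of $\ln$ needed to bring $\Lambda$ to $1$ or below. A run with prior $w$ has three stages, and returns the output of its last epoch.

1. Start from $z_i=(1/k+b_i+J_i)/2$, where $b_i=sv_i/\sum_jv_j$ (zero if the denominator vanishes) and $J$ is as in (3).
2. Perform $\log^*\Lambda$ epochs with $N=\lambda=1$.
3. For $g=5,\frac52,\frac54,\dots$, as long as $g>\varepsilon/2$, perform an epoch with $\lambda=g/16$ and $N=\lceil1024/g^2\rceil$.

*Output.* Perform $K=1+\lfloor4\varepsilon^{-1}\ln k\rfloor$ runs, the first with the uniform prior $w^1$. Let run $j$ return $z^j$ and $\bar P^j$. Scale $z^j$ up so that its initial values sum to one, and use these values as the next prior $w^{j+1}$. Finally, set
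$$m_i=\prod_{j=1}^K\Bigl(\frac{z^j_i}{w^j_i}\Bigr)^{1/K},\qquad E=\frac1c\min_i\frac{m_i}{m_{i,0}L_i},\qquad\bar P=\frac1K\sum_{j=1}^K\bar P^j.\tag{5}$$

Our main theorem says that this solves Problem 1 (proof in Appendix A).

**Theorem 3** (Constructive primal-dual equivalence). *Let $\mathcal X$ and $T\le\infty$ be arbitrary, let $\varepsilon\in(0,1]$, and let $\mathcal H$ have a $\delta$-cover. Then (5) defines $E\in\mathcal E_{\mathcal H}$ and $\bar P\in\mathcal B$ with*
$$\mathbb E[\ln E_\sigma]\ \le\ \mathrm{KL}(Q^\sigma\|\bar P)\ \le\ \mathbb E[\ln E_\sigma]+\varepsilon+\delta.\tag{6}$$
*Each run has at most $\log^*\Lambda+5600/\varepsilon^2$ sweeps. In particular, (1) holds whenever $\mathcal H$ has a $\delta$-cover for every $\delta>0$.*

The number of sweeps per run is what governs the cost, since each sweep nests one more conditional expectation, whereas consecutive runs share only $k$ numbers. It does not depend on the size of the likelihood ratios. Moreover, $\mathbb E[\ln(1/s_\sigma)]$ is the entropy of $\sigma$ given the data. It is at most $\ln(T+1)$, and it is zero for deterministic stopping times.

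Several ingredients have precedents. Step (2) is a form of water-filling with increasing prices, as used in online allocation [11]. The update of $w$ is of the Arimoto-Blahut type used by Cover [3]. The factorisation behind (4) is a discrete version of the decomposition of a random time studied by Kardaras [6].

### 3.2. Sufficient statistics

At a fixed sample size, conditioning an E-value on a sufficient statistic loses nothing [14]. The order dependence found in [7, Section 4.5] shows that something can be lost under optional stopping. We now determine how much.

**Definition 4** (Sufficiency). A statistic $S$ of finite sequences is *sufficient* if $S(xa)$ is a measurable function of $(S(x),a)$, and the following are measurable functions of $S(x)$: the length of $x$, the density $Q(\cdot\mid x)$, the weight $s(x)$, and $L^P(x)$ for every $P\in\mathcal H$. We write $\mathcal E^S_{\mathcal H}$ for the valid processes that are functions of $S$.

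For example, the vector of counts is sufficient when the null and $Q$ are exchangeable and $\sigma$ ignores the data.

**Theorem 5** (Sufficiency costs one nat). *Let $\mathcal X$, $T$ and $\mathcal H$ be arbitrary, and let $S$ be sufficient. If $E\in\mathcal E_{\mathcal H}$ is bounded away from zero, then*
$$\tilde E_t=\exp\bigl(\mathbb E[\ln E_t\mid S_t]-1\bigr)$$
*is valid. Consequently,*
$$\sup_{E\in\mathcal E^S_{\mathcal H}}\mathbb E[\ln E_\sigma]\ \ge\ \sup_{E\in\mathcal E_{\mathcal H}}\mathbb E[\ln E_\sigma]-1.\tag{7}$$
*The constant $1$ in (7) cannot be reduced.*

**Proof.** Fix $P\in\mathcal H$ and weights $a$. Let $\bar a_t=\mathbb E[a_t\mid S_t]$ and $A_t=\sum_{u\le t}\bar a_u$. For $u\le t$, sufficiency makes $X^u$ and $S_t$ conditionally independent given $S_u$. Hence $\mathbb E[a_u\mid S_u,S_t]=\bar a_u$, and so
$$\mathbb E[A_t\mid S_t]=\mathbb E\Bigl[\sum_{u\le t}a_u\Bigm|S_t\Bigr]\le1.$$
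By Jensen's inequality,
$$\tilde E_t\le\exp\mathbb E[\ln E_t-A_t\mid S_t]\le\mathbb E[E_te^{-A_t}\mid S_t].$$
Since $L^P_t$ and $\tilde E_t$ are functions of $S_t$,
$$\mathbb E\sum_ta_tL^P_t\tilde E_t=\mathbb E\sum_t\bar a_tL^P_t\tilde E_t\le\mathbb E\sum_t\bar a_te^{-A_t}L^P_tE_t.$$
On every path, $\sum_t\bar a_te^{-A_t}\le\int_0^\infty e^{-u}\,du=1$. The right-hand side is therefore at most one, by validity of $E$.

Because $s_t$ is a function of $S_t$, we have $\mathbb E[\ln\tilde E_\sigma]=\mathbb E[\ln E_\sigma]-1$. For a general valid $E$, apply this to $(1-\eta)E+\eta$ and let $\eta\downarrow0$. This gives (7). Sharpness is Proposition 9. $\square$

In the exchangeable case the recipe is simple: take the geometric mean of $E$ over all orderings of the data, and divide by $e$. The constant is the one familiar from Carleman's inequality and from the limiting case of Doob's maximal inequality.

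### 3.3. Computation

Let $\mathcal X$ and $T$ be finite, with $|\mathcal X|\ge2$. The table of all values of $E$ is exponentially large, but a statistician needs only the values along the observed sequence. We therefore measure the cost of a *query* $x\mapsto(E(x),\bar P(x))$. We charge one unit for each real arithmetic operation (including comparison, $\exp$ and $\ln$), each uniform random number, and each evaluation of $Q(a\mid x)$, $P_i(a\mid x)$, $\sigma(x)$ or $c(x)$. The following is proved in Appendix B.

**Theorem 6** (Approximation scheme). *Let a $\delta$-cover of size $k$ be given, let $\varepsilon\in(0,1]$, and put $n=kT|\mathcal X|/\varepsilon$. There is a randomised procedure that answers all queries according to a single pair $(E,\bar P)$. For every outcome of its randomisation, $E\in\mathcal E_{\mathcal H}$ and $\bar P\in\mathcal B$. With probability at least $0.9$, (6) holds. The cost per query is*

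*(a) $n^{O(\log^*\min\{k,T\}+\varepsilon^{-2})}$ in general;*

*(b) $D^{O(1)}\,n^{O(\varepsilon^{-2})}$ if we are given the update table of a sufficient statistic with $D$ values.*

Simulation error can thus reduce power, but it never affects Type-I error control.

Evaluating an iteration on a huge tree by recursive simulation on demand is an idea we take from multistage stochastic programming; see Cetin et al. [1] and Zhang and Jaillet [16]. Their guarantees are in terms of normalised rewards or problem-dependent norms. Here the likelihood ratios may be exponentially large in $T$, and it is Theorems 3 and 5 that keep the recursion shallow.

## 4. Examples

We first exhibit covers, and then give two instances that limit further improvement.

### 4.1. Finite alphabets

**Proposition 7.** *For finite $\mathcal X$ and $T$, every null has a $\delta$-cover for every $\delta\in(0,1]$. For i.i.d. nulls on a fixed alphabet, its size can be taken polynomial in $T/\delta$.*

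**Proof.** Let $d=|\mathcal X|^T$. For each $x\in\mathcal X^T$, choose an element of $\mathcal H$ giving $x$ probability at least $\frac12\sup_{P\in\mathcal H}P(x)$. Let $U$ be the average of these elements, so that $P\le2dU$ for all $P\in\mathcal H$.

Classify $P\in\mathcal H$ by the integers $\lfloor P(x)/(\delta U(x))\rfloor$, for $x\in\mathcal X^T$ with $U(x)>0$. There are finitely many classes. If $P'$ represents the class of $P$, then $P\le P'+\delta U$ on $\mathcal X^T$, and hence on all prefixes. So the representatives and the components of $U$ form a cover with $c=1+\delta$.

For i.i.d. nulls, use count vectors in place of sequences, so that $d\le(T+1)^{|\mathcal X|}$. Fix the support of the one-outcome distribution $p$. Each $P(x)$ is then either zero or log-linear in $(\ln p(a))_a$. The class is thus determined by the position of a point relative to at most $2d^2/\delta$ hyperplanes in dimension at most $|\mathcal X|$. This leaves $O(d^2/\delta)^{|\mathcal X|}$ classes. $\square$

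Theorem 3 therefore contains [7, Theorem 5] in full. Applying Theorem 6(b) to the counts gives the following.

**Corollary 8.** *Fix a finite alphabet and $\varepsilon>0$. Let the null be any set of i.i.d. distributions, let $Q$ be exchangeable, and let $\sigma$ ignore the data. Given the $\varepsilon/2$-cover of Proposition 7, Problem 1 can be solved, in the sense of Theorem 6, at a cost per query that is polynomial in $T$.*

### 4.2. Parametric nulls with unbounded horizon

Let $\mathcal H$ consist of i.i.d. distributions with positive densities $p_\vartheta$, where $\vartheta$ ranges over a bounded subset of $\mathbb R^d$. Suppose that
$$|\ln p_\vartheta(a)-\ln p_{\vartheta'}(a)|\le\psi(a)\|\vartheta-\vartheta'\|\quad\text{and}\quad\mathbb E\sum_{t\le\sigma}\psi(X_t)\le C<\infty.$$
Then a $\delta/C$-net is a $\delta$-cover, with $c_t=\exp\bigl(\frac\delta C\sum_{u\le t}\psi(X_u)\bigr)$. So Theorem 3 applies with continuous outcomes and $T=\infty$.

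### 4.3. The order of the data can be worth a full nat

**Proposition 9.** *For every $\eta>0$, there are a finite alphabet, a finite horizon, a finite i.i.d. null, an exchangeable $Q$ and a data-independent $\sigma$ such that every valid function of the counts is at least $1-\eta$ below the optimal value.*

The alternative is chosen so that the observed values say almost nothing about when the next record will come. This device is familiar from the secretary problem [4].

**Proof.** Take $\mathcal X=\{1,\dots,m\}\cup\{\dagger\}$ with $m\ge T$, a large number $B$, and $\gamma=1/(m+B)$. For $1\le i\le m$, let $P_i$ be i.i.d. with mass $\gamma$ on each $a<i$, mass $B\gamma$ on $i$, and the rest on $\dagger$. Let $H_j$ be the $j$th harmonic number, and let $s_t=1/(tH_T)$ for $1\le t\le T$.

For a sequence $x^t$ of distinct numbers, let $M_t$ be its maximum and $R_t$ the position of that maximum. With $(M)_t=M(M-1)\cdots(M-t+1)$, put
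$$\nu(x^t)=\frac1{t\,(M_t)_t},\qquad Z=\sum_{M=T}^m\frac1M,\qquad Q(x^T)=\frac{\nu(x^T)}Z.$$
There are $T(M-1)_{T-1}$ such sequences of length $T$ with maximum $M$, so $Q$ is an exchangeable distribution.

The one-step extensions of $x^t$ that keep its maximum $M$ have total $\nu$-mass at most $1/((t+1)(M)_t)$. The others have total mass at most $1/(t(t+1)(M)_t)$, by the telescoping identity $\sum_{M'>M}1/(M')_{t+1}=1/(t(M)_t)$. These bounds add up to $\nu(x^t)$. Hence $Q(x^t)\le\nu(x^t)/Z$ for all $t\ge1$.

We describe a process $E$ through $W_t=L_{M_t,t}E_t$. Then $L_{i,t}E_t$ equals $W_t$ for $i=M_t$, equals $W_t/B$ for $i>M_t$, and vanishes for $i<M_t$. The objective differs from $\mathbb E[\ln(W_\sigma/M_\sigma)]$ by a constant that does not depend on $E$.

*Functions of the counts.* Suppose that $E$, and hence $W$, is such a function. Stop $P_i$ at the first occurrence of $i$. Given the counts, $R_t$ is uniform on $\{1,\dots,t\}$, so validity implies
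$$\sum_t\frac1t\,\mathbb E[W_t\mathbf 1\{M_t=i\}]\le1.$$
Divide by $i$ and sum over $i$ to get $\mathbb E[W_\sigma/M_\sigma]\le H_m/H_T$. Thus $\mathbb E[\ln(W_\sigma/M_\sigma)]\le\ln(H_m/H_T)$.

*An order-dependent process.* Take $E_0=0$ and
$$W_t=\frac Z{H_T}\,M_t\,\frac t{R_t}.$$
If $M_t=i$ and $R_t=r$, then $\frac tr\nu(x^t)=\nu(x^r)/(i-r)_{t-r}$. The factor $1/(i-r)_{t-r}$ is the probability of $x_{r+1},\dots,x_t$ when drawing without replacement from the unused numbers below $i$. Its sum against stopping weights, over all continuations of $x^r$, is therefore at most one. So for all weights $a$,
$$\mathbb E\sum_ta_tW_t\mathbf 1\{M_t=i\}\le\frac i{H_T}\sum_{r\le T}\ \sum_{x^r:\,x_r=M_r=i}\nu(x^r)\le\frac i{H_T}\sum_{r\le T}\frac1{ri}=1.$$
It follows that $E/(1+\max W/B)$ is valid. Its advantage over every valid function of the counts is at least
$$\sum_ts_t\Bigl(\ln t-\frac{\ln t!}t\Bigr)+\ln\frac Z{H_m}-\ln\Bigl(1+\frac{\max W}B\Bigr).$$
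Note that $W$ does not depend on $B$. Let $B\to\infty$, then $m\to\infty$, then $T\to\infty$. The last two terms vanish, and the first tends to $1$ by Stirling's formula. $\square$

### 4.4. High accuracy is hard

The exponent in Theorem 6(a) grows as a power of $1/\varepsilon$. Under standard complexity assumptions this is unavoidable (proof in Appendix C).

**Proposition 10.** *Given any procedure with the guarantees of Theorem 6 for finite nulls, satisfiability of formulas of size $\ell$ can be decided with bounded error using $\ell^{O(1)}$ queries and $\ell^{O(1)}$ further operations. The instances used have $k,T,|\mathcal X|,1/\varepsilon\le\ell^{O(1)}$, and their conditional probabilities are computable in polynomial time.*

A cost of $n^{O(1)}$ would thus solve satisfiability in randomised polynomial time, in the same model of computation. Replacing $\varepsilon^{-2}$ by $\varepsilon^{-o(1)}$ in the exponent would solve it in time $2^{\ell^{o(1)}}$.

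## 5. Discussion

We close with the limitations of our results.

- Are the algorithms practical? Not with the present constants, which we have not optimised. The part that is cheap is the starting process of Appendix B.2. It needs only backward inductions over the sufficient statistic, and it is within $1+\ln4$ nats of optimal for the cover.
- Can the $\log^*$ term be removed in general? We remove it only when a small sufficient statistic is available.
- Can Corollary 8 be made polynomial in $1/\varepsilon$? The instances of Proposition 10 are not exchangeable, so they do not rule this out.
- Proposition 9 uses a large alphabet. The worst-case price of sufficiency for Bernoulli nulls may be smaller than one nat.
- Theorem 5 holds for every null in our setting, but Theorem 3 needs a finite cover. We have no quantitative duality without one.

## Appendix A. Proof of Theorem 3

We allow some slack, for use in Appendix B. Fix $\kappa\in[1,1+\varepsilon/48]$. Call a non-negative vector process $J$ a *reserve* for $b$ if $J_T=0$ when $T<\infty$, and
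$$\mathbb E[b_{i,t+1}+J_{i,t+1}\mid X^t]\le J_{i,t}\quad(t<T),\qquad\sum_i(b_{i,0}+J_{i,0})\le\kappa.\tag{8}$$
We analyse the construction with arbitrary reserves. The denominator in (3) becomes $\rho=1+\lambda\kappa$, and the one in stage 1 becomes $1+\kappa$. The construction of Section 3.1 is the case $\kappa=1$.

### A.1. Validity

**Lemma 11** (One sweep). *If $z$ is a portfolio, then so is $z'$. Moreover,*
$$\rho z'_{i,t}\ge z_{i,t}Y_{i,t}\ge v_{i,t}h_t,\qquad\lambda b_{i,t}\le v_{i,t}h_t\ln\frac{Y_{i,t}}{Y_{i,t-1}}.\tag{9}$$

**Proof.** Drop the index $i$. We have $\rho z'_t=z_tY_{t-1}+\lambda(b_t+J_t)$. For $t\ge1$, the conditional expectation of this given $X^{t-1}$ is at most $z_{t-1}Y_{t-1}+\lambda J_{t-1}=\rho z'_{t-1}$. At $t=0$, its sum over $i$ is at most $1+\lambda\kappa=\rho$. Also $z'\ge z/\rho$. So $z'$ is a portfolio.

By (2) and (3), $z_tY_t=\max\{z_tY_{t-1},v_th_t\}$, which gives the first part of (9). If $b_t>0$, then $z_tY_t=v_th_t$, and so $\lambda b_t=v_th_t(1-Y_{t-1}/Y_t)$. The second part follows from $1-1/y\le\ln y$. $\square$

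By (8), each $b_i+J_i$ is a supermartingale, so stage 1 gives a portfolio. Averages of portfolios are portfolios. By Hölder's inequality, each $m_i$ in (5) is therefore a supermartingale. For $P\in\mathcal H$, Definition 2 gives
$$L^PE\le\sum_i\alpha_i\,m_i/m_{i,0}.$$
Optional stopping shows that $E$ is valid. In the same way, $cE$ is valid for $\{P_1,\dots,P_k\}$. Clearly $\bar P\in\mathcal B$, so the first inequality in (6) is weak duality.

Each $m_i$ is bounded below by a positive constant. So if $\mathbb E[\ln\max_iL_{i,\sigma}]=-\infty$, then $\mathbb E[\ln E_\sigma]=\infty$ and (6) holds. We exclude this case from now on.

Since $\mathbb E\sum_iv_{i,\sigma}\le1$, the variable $\ln\sum_iv_{i,\sigma}$ is then integrable. In particular $\sum_ib_{i,t}=s_t$ almost surely. For every portfolio, $e(z)\sum_iv_i$ lies between a positive constant and $\sum_iz_i$. Hence $\ln e_\sigma(z)$ is integrable too.

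### A.2. The gain from an epoch

**Lemma 12** (One epoch). *Let an epoch with parameters $(N,\lambda)$ start from $z^0$ and return $\bar z$ and $\bar P$. For every $\theta\in(0,1)$,*
$$(1-\theta)\,\mathrm{KL}(Q^\sigma\|\bar P)+\theta F(z^0)\le F(\bar z)+\ln(1+\lambda)+\ln\Bigl(1+\frac1{\theta\lambda N}\Bigr)+3\ln\kappa.$$

**Proof.** *Step 1: factorising $\bar b$.* By linearity, $\bar J$ is a reserve for $\bar b$. Let $r_{i,t}=\prod_{u<t}(1-\tau_{i,u})$, so that $\tau_i$ has weights $a_i=r_i\tau_i$. Put $y_i=(\bar b_i+\bar J_i)/r_i$, with $y_i=0$ where $r_i=0$.

If $r_{i,t+1}>0$, then (8) and (4) give
$$\mathbb E[y_{i,t+1}\mid X^t]\le\bar J_{i,t}/r_{i,t+1}=y_{i,t}.$$
So the $y_i$ are non-negative supermartingales, with $\sum_iy_{i,0}\le\kappa$. The process $r_i$ vanishes only after $\bar J_i$ has vanished, and from then on $\bar b_i=0$ almost surely by (8). Hence $\bar b_i=y_ia_i$ almost surely.

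*Step 2: a pathwise inequality.* Define
$$U_i=y_i^{1-\theta}(z_i^0)^\theta,\qquad A_i=\sum_{n=1}^N\ln Y_i^n.$$
The process $A_i$ is non-decreasing, with $A_{i,-1}=0$. We write $\Delta A_i$ for its increments.

Fix a time with $s_t>0$ and drop the index $t$. Then $\pi(n,i)=b_i^n/(Ns)$ is a probability distribution under which $n$ is uniform. On its support, $v_i$, $y_i$ and $h^n$ are positive. By Step 1,
$$\frac{\bar P}{Q^\sigma}=\frac1s\sum_iv_ia_i\ge\sum_{n,i}\pi(n,i)\frac{v_i}{y_i}.$$
We obtain three inequalities:
$$\ln\frac{Q^\sigma}{\bar P}\le\sum\pi\ln\frac{y_i}{v_i},\qquad\ln e(z^0)\le\sum\pi\ln\frac{z_i^0}{v_i},\qquad\ln\bigl(\rho\,e(\bar z)\bigr)\ge\sum\pi\ln h^n.$$
The first is Jensen's inequality, and the second is the definition of $e$. The third follows from concavity of $\ln e(\cdot)$ and the first part of (9). We combine them, and then use Jensen's inequality and the second part of (9):
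$$(1-\theta)\ln\frac{Q^\sigma}{\bar P}+\theta\ln e(z^0)-\ln\bigl(\rho\,e(\bar z)\bigr)\le\sum\pi\ln\frac{U_i}{v_ih^n}\le\ln\Bigl(\frac1{\lambda Ns}\sum_iU_i\,\Delta A_i\Bigr).$$
Taking the expectation at $\sigma$ and applying Jensen's inequality once more gives
$$(1-\theta)\,\mathrm{KL}(Q^\sigma\|\bar P)+\theta F(z^0)\le F(\bar z)+\ln\rho+\ln\frac I{\lambda N},\qquad I=\mathbb E\sum_{i,t}U_{i,t}\,\Delta A_{i,t}.\tag{10}$$

*Step 3: bounding $I$.* For $u\ge0$, let $t_i(u)$ be the first time at which $A_i>u$. A process evaluated at this time is taken to be zero if there is no such time. Then
$$I=\int_0^\infty\sum_i\mathbb E\,U_{i,t_i(u)}\,du\le\int_0^\infty\Bigl(\sum_i\mathbb E\,y_{i,t_i(u)}\Bigr)^{1-\theta}\Bigl(\sum_i\mathbb E\,z^0_{i,t_i(u)}\Bigr)^\theta du$$
by Hölder's inequality. By optional stopping, the first bracket is at most $\kappa$ and the second is at most $1$.

Iterating (9) gives $z_i^0e^{A_i}\le\rho^Nz_i^N$. As $z^N$ is a portfolio, the second bracket is also at most $\rho^Ne^{-u}$. Therefore
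$$I\le\kappa\int_0^\infty\min\{1,\rho^Ne^{-u}\}^\theta\,du=\kappa\Bigl(N\ln\rho+\frac1\theta\Bigr)\le\kappa^2\Bigl(\lambda N+\frac1\theta\Bigr).$$
Insert this and $\rho\le\kappa(1+\lambda)$ into (10). $\square$

### A.3. One run

Let $V<\infty$ be the right-hand side of (1) for the null $\{P_1,\dots,P_k\}$, and let $G(z)=V-F(z)$. Since $3\ln\kappa\le\varepsilon/16$, Lemma 12 gives
$$(1-\theta)\bigl(\mathrm{KL}(Q^\sigma\|\bar P)-V\bigr)+G(\bar z)\le\theta G(z^0)+\ln(1+\lambda)+\ln\Bigl(1+\frac1{\theta\lambda N}\Bigr)+\frac\varepsilon{16}.\tag{11}$$
The first term on the left is non-negative.

*Stage 1.* The initial portfolio satisfies
$$e(z)\ge\frac{\max\{1/k,\,s\}}{(1+\kappa)\sum_iv_i}.$$
Also $-\mathbb E[\ln\sum_iv_{i,\sigma}]=\mathrm{KL}(Q^\sigma\|\sum_iw_iP_i^\sigma)\ge V$. Hence $G(z)\le\Lambda+1$.

*Stage 2.* Suppose that $G(z^0)\le\ell+4$ with $\ell>1$. Take $\theta=1/(\ell+4)$ in (11), with $N=\lambda=1$. Then
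$$G(\bar z)\le1+\ln2+\ln(\ell+5)+\tfrac1{16}\le\ln\ell+4,$$
where we used $\ell+5\le6\ell$. After $\log^*\Lambda$ epochs we thus have $G\le5$.

*Stage 3.* Suppose that $G(z^0)\le g$ with $g>\varepsilon/2$. With $\theta=1/4$ and the prescribed $\lambda$ and $N$, the right-hand side of (11) is at most
$$\frac g4+\frac g{16}+\frac g{16}+\frac g8=\frac g2.$$
By induction, the output of run $j$ satisfies
$$\tfrac34\bigl(\mathrm{KL}(Q^\sigma\|\bar P^j)-V\bigr)+V-F(z^j)\le\varepsilon/2,\tag{12}$$
where $F$ refers to the prior $w^j$. Scaling $z^j$ up preserves this.

For $g\le5$ we have $\lceil1024/g^2\rceil\le1049/g^2$, and the values of $g^{-2}$ sum to at most $16/(3\varepsilon^2)$. So stage 3 has fewer than $5600/\varepsilon^2$ sweeps.

### A.4. Combining the runs

The initial values in (5) telescope:
$$m_{i,0}=(w_i^{K+1}/w_i^1)^{1/K}\le k^{1/K}\le e^{\varepsilon/4}.$$
A minimum of products is at least the product of the minima, so
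$$\mathbb E[\ln(cE)_\sigma]\ge\frac1K\sum_jF(z^j)-\frac\varepsilon4.$$
Averaging (12) and using convexity of the divergence, we find
$$\tfrac34\bigl(\mathrm{KL}(Q^\sigma\|\bar P)-V\bigr)+\bigl(V-\mathbb E[\ln(cE)_\sigma]\bigr)\le\tfrac34\varepsilon.$$
The second bracket is non-negative by weak duality, so we may multiply it by $\frac34$. This gives $\mathrm{KL}(Q^\sigma\|\bar P)\le\mathbb E[\ln(cE)_\sigma]+\varepsilon$. Since $\mathbb E[\ln c_\sigma]\le\delta$, (6) follows. $\square$

## Appendix B. Proof of Theorem 6

### B.1. The general case

Take $\Lambda=\ln\min\{k,T+1\}$, $\kappa=1+\varepsilon/48$ and $\xi=\varepsilon/(48k(2T+1))$.

*Estimated reserves.* For each use of (3), including the one in stage 1, attach $B$ independent continuations from $Q(\cdot\mid x)$ to each prefix $x$ of length $t<T$. They are drawn when first needed and then stored, so all queries see the same processes. Let $J_i(x)$ be the sample mean of $\sum_{u>t}b_{i,u}$ over these continuations, plus $2(T-t)\xi$. Put $J_{i,T}=0$.

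The process $b$ is determined by the samples of earlier sweeps and runs, and $\sum_ub_{i,u}\in[0,1]$ on every path. The logarithm of the total number of sample means is polynomial in $n$. So by Hoeffding's inequality and a union bound, some $B=n^{O(1)}$ ensures that, with probability at least $0.9$, all sample means are within $\xi$ of the exact values $J^*$. On that event,
$$\mathbb E[b_{i,t+1}+J_{i,t+1}\mid X^t]\le J^*_{i,t}+\bigl(2(T-t)-1\bigr)\xi\le J_{i,t},$$
and $\sum_i(b_{i,0}+J_{i,0})\le1+k(2T+1)\xi=\kappa$. Thus (8) holds, and Appendix A applies.

*Validity for every sample.* The $m_i$ are always positive. In (5), replace $m_i/m_{i,0}$ by the martingale with $\tilde m_{i,0}=1$ and
$$\tilde m_i(xa)=\tilde m_i(x)\,\frac{m_i(xa)}{\sum_{a'}Q(a'\mid x)\,m_i(xa')}.$$
Then $E$ is always valid. If $m_i$ is a supermartingale, then $\tilde m_i\ge m_i/m_{i,0}$, so (6) still holds on the good event. Formula (4) always defines an element of $\mathcal B$.

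*Cost.* Let $C_j$ be the cost of evaluating stage 1 and the first $j$ sweeps of a run along one full sequence. Equation (2) is solved by sorting. Sweep $j$ needs the earlier sweeps along the given sequence and along at most $TB$ continuations. Hence
$$C_j\le(TB+1)\bigl(C_{j-1}+n^{O(1)}\bigr),\qquad\text{so}\qquad C_j=n^{O(j+1)}.$$
Computing the priors takes one such evaluation per run, and a query takes $O(T|\mathcal X|)$ more per run. With the count of sweeps in Theorem 3, this proves (a).

### B.2. With a sufficient statistic

It suffices to replace stages 1 and 2 by a tabulated portfolio with $G\le5$. We find one by a Frank-Wolfe iteration of a standard kind [8, 17].

Let $q(u)=Q^\sigma\{S=u\}$, and consider only the $d\le D$ states with $q(u)>0$. If all $L_i$ vanish at one of them, we are in the infinite case of Appendix A.1, and any portfolio will do. Assume otherwise.

Let $\mathcal C$ be the convex set of vectors $p(u)=\bar P\{x:Q(x)>0,\ S(x)=u\}$, where $\bar P$ ranges over the mixtures of stopped $P_1,\dots,P_k$. A function $E$ of these states, extended by zero, is valid for $P_1,\dots,P_k$ exactly when $\sum pE\le1$ for all $p\in\mathcal C$. Maximising a linear function over $\mathcal C$ amounts to $k$ optimal stopping problems for the Markov chain $S$. Backward induction solves them in polynomial time.

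Put $\tilde q=(q+1/d)/2$. Start from the vector $p$ of the uniform mixture over all $i$ and all constant stopping times. Repeatedly find $p'\in\mathcal C$ maximising $\gamma=\sum\tilde q\,p'/p$. If $\gamma\le2$, halt. Otherwise replace $p$ by $(1-\alpha)p+\alpha p'$, with $\alpha=1/(8d\gamma)$.

Since $p'/p\le2d\gamma$, we have $\sum\tilde q\,(p'/p-1)^2\le2d\gamma^2$. Also $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$. So each update raises $\sum\tilde q\ln p$ by at least
$$\alpha\gamma/2-2d\alpha^2\gamma^2=1/(32d).$$
Every element of $\mathcal C$ is at most $k(T+1)$ times the initial $p$. There are therefore at most $32d\ln(k(T+1))$ updates.

On halting, $E^\circ=\tilde q/(2p)$ is valid for $P_1,\dots,P_k$. Any other such function $E'$ of $S$ satisfies
$$\sum q\ln\frac{E'}{E^\circ}\le\ln\sum4pE'\le\ln4.$$
Theorems 3 and 5, applied to the null $\{P_1,\dots,P_k\}$, now give $\mathbb E[\ln E^\circ_\sigma]\ge V-1-\ln4$.

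Let $m_i^\circ$ be the smallest supermartingale dominating $L_iE^\circ$. It is a function of $S$, computed by backward induction, and $m^\circ_{i,0}\le1$ by validity. For any prior $w$, the portfolio $z_i=(w_im_i^\circ+1/k)/2$ has $e(z)\ge E^\circ/2$. Hence $G(z)\le1+\ln8<5$. Only the $O(\varepsilon^{-2})$ sweeps of stage 3 remain, which proves (b). $\square$

## Appendix C. Proof of Proposition 10

We encode the sum-check protocol of Lund et al. [10]. Satisfiability remains NP-complete for formulas in conjunctive normal form in which each variable occurs at most three times [15]. Take such a formula in $\ell$ variables. Its standard arithmetisation $f$ has degree at most three in each variable, and equals the indicator of satisfaction on $\{0,1\}^\ell$.

The number $\#$ of solutions is at most $2^\ell$. So it is zero exactly when it is divisible by each of the first $\ell+1$ primes above $6\ell$. It suffices to test divisibility by one such prime $q$.

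*The instance.* Form disjoint layers $C_0,G_1,C_1,\dots,G_\ell,C_\ell$. Each $C_j$ is a copy of $\mathbb F_q$, and each $G_j$ is a copy of the polynomials over $\mathbb F_q$ of degree at most three. The hypotheses are indexed by the elements of the layers and one extra *sink*. Let $k$ be their number, let $T=k$, and let $\sigma$ be uniform on $\{1,\dots,k\}$. Assign the times $2,\dots,k$ to the elements of the layers, in order.

Under $Q$, outcomes are i.i.d. uniform on $\{0,1\}\times\mathbb F_q$. Let $r_j$ be the field component of the outcome at the first time assigned to $G_j$, and put
$$f_j(u)=\sum_{y\in\{0,1\}^{\ell-j}}f(r_1,\dots,r_{j-1},u,y).$$
Call $\#\bmod q\in C_0$, $f_j\in G_j$ and $f_j(r_j)\in C_j$ *true*, and all other elements *false*. Define *successors* as follows.

- The successors of $u\in C_{j-1}$ are the $g\in G_j$ with $g(0)+g(1)=u$.
- The successor of $g\in G_j$ is $g(r_j)\in C_j$.
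- The sink is the successor of $f(r_1,\dots,r_\ell)\in C_\ell$. The other elements of $C_\ell$ have none.

If the first bit is $0$, let $\mathcal N_t$ contain only the $t$th hypothesis. If it is $1$, let $\mathcal N_1=\{0\in C_0\}$, and for $t\ge2$ let $\mathcal N_t$ consist of the element assigned to $t$ and its successors.

For $t\ge1$, put $L_{i,t}=2^{-t}$ if $i\in\mathcal N_t$, and $L_{i,t}=2^{-t-1}$ otherwise. These processes are non-increasing, so they define distributions $P_i$ once the missing mass is sent to an extra symbol. All conditional probabilities are computable in polynomial time. For a valid $E$, write $W_t=2^{-t}E_t$. Stopping $P_1$ by $\sigma$ shows that $\mathbb E[W_\sigma]\le2$.

*Case $q\mid\#$.* If the first bit is $0$, match time $t$ to hypothesis $t$. Otherwise, match time $1$ to $0\in C_0$, the time of each true element to the next true element (or the sink), and every other time to its own element. On each path this is a bijection. The match of $t$ lies in $\mathcal N_t$ and is determined by $X^t$. Stop each $P_i$ at its matched time and average over $i$. This gives $\mathbb E[W_\sigma]\le1$ for every valid $E$.

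*Case $q\nmid\#$.* Let $\beta=1-3/q$, so that $\beta^\ell\ge\frac12$. Define $\phi_1=\beta^\ell$, and
$$\phi_t=\begin{cases}\beta^{\ell-j}\,\mathbf 1\{u\text{ is false}\}&\text{at the time of }u\in C_j,\\ \beta^{\ell-j}\,\mathbf 1\{g(r_j)\text{ is false}\}&\text{at the time of }g\in G_j.\end{cases}$$
Let $\mu_{i,t}$ be the conditional expectation, given $X^t$, of the value of $\phi$ at the time of $i$. For the sink, let $\mu_i=0$. These processes do not depend on the first bit, and
$$\sum_t\mathbb E\phi_t-\sum_i\mu_{i,0}=\beta^\ell.$$

When the first bit is $1$, we have $\phi_t\le\mu_{i,t}$ for all $i\in\mathcal N_t$. The only case that is not immediate is a successor $g$ of a false $u\in C_{j-1}$. Then $g\ne f_j$, so $g(r_j)$ is false with conditional probability at least $\beta$.

Let $\eta=1/(8k)$ and $m_{i,0}=1$. For $t\ge1$, put $m_{i,t}=1+\eta\mu_{i,t}$ if the first bit is $1$, and $m_{i,t}=1-\eta\mu_{i,0}$ otherwise. These are martingales, so $E=\min_im_i/L_i$ is valid. It has $W_t\ge1+\eta\phi_t$ when the first bit is $1$, and $W_t=1-\eta\mu_{t,0}$ otherwise. Using $\ln(1+y)\ge y-y^2$,
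$$\mathbb E[\ln W_\sigma]\ge\frac1{2k}\Bigl(\frac\eta2-2k\eta^2\Bigr)=\frac1{64k^2}.$$

*The test.* Run the procedure with $\varepsilon=1/(128k^2)$. In the first case, its output has $\mathbb E\sqrt{W_\sigma}\le1$. In the second case, with probability at least $0.9$, Jensen's inequality gives $\mathbb E\sqrt{W_\sigma}\ge1+1/(256k^2)$. The variance of $\sqrt{W_\sigma}$ is at most $2$. So $O(k^4)$ queries at independent draws from $Q^\sigma$ separate the two cases, and independent repetition makes the error small enough for all $\ell+1$ primes. $\square$
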